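\documentclass[pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\hA}{{\hat A}}
\newcommand{\hB}{{\hat B}}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Quantifying the error of approximate teleportation to any relative precision
when the sender's share is no larger than the input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the smallest error with which a $d$-dimensional system can be teleported using a
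given bipartite state and one-way local operations and classical communication. Holdsworth,
Singh, and Wilde bounded this error from below by a semi-definite program whose size does not
depend on $d$, with no guarantee on the gap. We show that if the sender's share of the state
has rank at most $d$, then the error is determined up to a factor $1+\eps$ by a semi-definite
program with $\poly(1/\eps)$ blocks, whose solution is a protocol attaining the upper bound.
Setting up the program takes one auxiliary semi-definite program and $2^{\poly(1/\eps)}$ matrix
operations. These counts do not depend on any dimension, all matrices have size polynomial in
the dimension of the state, and the receiver's share is arbitrary. We obtain the same relative
precision for quantum error correction assisted by forward classical communication, over any
channel of input dimension at most $d$. Finally, we prove two limits for teleportation. If $d$
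may be smaller than the sender's dimension by any fixed fraction, it is NP-hard to distinguish
zero error from constant error. If the two dimensions are equal, inverse-polynomial precision
is NP-hard.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Teleportation turns a maximally entangled state and a classical message into a noiseless
quantum channel \cite{BBC93}. With any other resource state the channel is usually noisy, and
one would like to know how small the noise can be made. This amounts to maximizing the overlap
with a maximally entangled state by local operations and classical communication (LOCC)
\cite{HHH99}. For teleporting a qubit with a two-qubit state, Verstraete and Verschelde solved
the problem by a semi-definite program (SDP) \cite{VV03}. In higher dimensions the sender's
measurement and the receiver's decoder have to be optimized jointly, and this optimization is
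not convex.

Holdsworth, Singh, and Wilde \cite{HSW22} relaxed one-way LOCC to two-PPT-extendible channels,
building on \cite{KDWW19,BBFS21}. Their main result \cite[Proposition~3]{HSW22} is an SDP lower
bound on the error of simulating the $d$-dimensional identity channel with a state
$\rho_{\hA\hB}$. Its size is polynomial in $d_\hA d_\hB$ and independent of $d$. They gave a
companion bound for approximate quantum error correction. They did not estimate how far these
bounds are from the true errors, and they asked for semi-definite tightenings that would bound
the errors from above.

Guarantees for this kind of problem have come from higher levels of the extendibility
hierarchy. For error correction, level $k$ is accurate to $O(k^{-1/2})$ times a polynomial in
the dimensions \cite{BBFS21}. At fixed dimensions it can be evaluated in time polynomial in $k$
\cite{CTV23} and rounded to a code \cite{KZFB25,KZ26}. Faster rates in $k$ were obtained in
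\cite{KZ26} and, with PPT constraints, in \cite{ZB26}. In all these guarantees the level needed
for a fixed accuracy grows with the dimensions, so they do not yield programs of polynomial
size. Some such growth is unavoidable in trace-norm de Finetti theorems \cite{JWX26}. The
guarantees are also additive, so they say little when the error is small.

Our first contribution removes both drawbacks under one hypothesis: the rank $a$ of the
sender's marginal $\rho_\hA$ is at most $d$. This covers the standard task of teleporting a
qudit with a two-qudit state, and it allows the receiver's system to be arbitrarily large. For
every $\eps>0$ we construct an SDP with $\poly(1/\eps)$ blocks of polynomial size, whose value
$e_d(\cS)$ and the optimal one-way error $e_d$ satisfy
\begin{equation}
\frac{e_d(\cS)}{1+\eps}\le e_d\le e_d(\cS).
\end{equation}
For fixed $\eps$ the total cost is, as in \cite{HSW22}, polynomial in $d_\hA d_\hB$ and
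independent of $d$. The degree of the polynomial does not depend on $\eps$. We know of no
earlier method that attains every fixed precision at polynomial cost, even additively. For
$d<a$ our two bounds differ by $\eps+(a-d)/d$, so we claim no improvement when $d$ is much
smaller than $a$. We show that, unless $\mathrm P=\mathrm{NP}$, no efficient method can close
the gap once $d/a$ is bounded away from one.

Our second contribution is the same relative precision for error correction assisted by one-way
LOCC, when the input dimension of the channel is at most $d$.

We use no de Finetti theorem. We pass to the environment that purifies the resource, as in
\cite{KRS09,BO10}. There the only non-convex task is to find the product state of largest
fidelity with a given state. We show that an optimal pair lies in the unit ball of a suitable
Hilbert space, and that at any suboptimal pair one of boundedly many computable directions
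points toward it. This is an energy-increment argument of the kind used for weak regularity
\cite{FK99,TTV09}. We then assemble the sender's measurement by the Frank--Wolfe method
\cite{FW56,Jag13}.

\subsection{Organization of the paper}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:tele} expresses the
teleportation error in terms of the environment. Section~\ref{sec:sdp} states the main theorem,
its three ingredients, and the hardness results. Section~\ref{sec:qec} treats error correction,
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists open
questions. The longer proofs are in the appendices.

\section{Background on states and fidelity}\label{sec:background}

All systems are finite dimensional. We write $\pi$ for the maximally mixed state, $\Phi_d$ for
the maximally entangled state of Schmidt rank $d$, and $\|\cdot\|_p$ for the Schatten norms.
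For positive semi-definite $R$ and $S$, not necessarily normalized, let
\begin{equation}
f(R,S)\coloneqq\|\sqrt R\sqrt S\|_1,\qquad F(R,S)\coloneqq f(R,S)^2 .
\end{equation}
We use the following standard facts \cite{Wat18,GLN05}.
\begin{itemize}
\item[(F1)] If $R=X^\dag X$ and $S=YY^\dag$, then $f(R,S)=\|XY\|_1$.
\item[(F2)] $F$ is multiplicative on tensor products and does not decrease under a partial
trace. In each argument it is concave, homogeneous of degree one, and monotone in the operator
order. In particular, $f$ is concave in each argument.
\item[(F3)] $P\coloneqq\sqrt{1-F}$ is a metric on states, and
$\frac12\|R-S\|_1\le P(R,S)\le\|R-S\|_1^{1/2}$. Hence $|F(R,Q)-F(S,Q)|\le2P(R,S)$ for states
$Q,R,S$.
\item[(F4)] $f(R,S)$ is the maximum of $\operatorname{Re}\Tr X$ subject to
$\left[\begin{smallmatrix}R&X\\X^\dag&S\end{smallmatrix}\right]\ge0$.
\end{itemize}
The \emph{product fidelity} of a state $\theta_{\hA E}$ is
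\begin{equation}
h(\theta)\coloneqq\max_{\sigma,\omega}F(\theta_{\hA E},\sigma_\hA\otimes\omega_E),
\end{equation}
where $\sigma$ and $\omega$ range over all states, pure or mixed.

We measure cost by counting SDPs and \emph{matrix operations}. A matrix operation is a sum,
product, partial trace, rearrangement of entries, or spectral or singular value decomposition
of matrices whose size is bounded by a fixed polynomial in $d_\hA d_\hB$. We regard these steps
as exact and do not track rounding errors.

\section{Quantifying the performance of approximate teleportation}\label{sec:tele}

Alice and Bob share $\rho_{\hA\hB}$, and Alice receives an input $A$ of dimension $d$. In a
one-way LOCC channel $\mathcal L_{A\hA\hB\to B}$ she measures $A\hA$ and sends the outcome to
Bob, who applies a channel from $\hB$ to $B$ that depends on it. The simulation error is
\begin{equation}
e_d\coloneqq\inf_{\mathcal L}\frac12\left\|\operatorname{id}^d_{A\to B}
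-\mathcal L(\,\cdot\otimes\rho_{\hA\hB})\right\|_\diamond .
\end{equation}
This is the quantity $e_{\operatorname{1WL}}(\rho_{\hA\hB})$ of \cite{HSW22}. It is unchanged
if the diamond distance is replaced by the channel infidelity \cite[Proposition~1]{HSW22}.

Restricting $\hA$ to the support of $\rho_\hA$ does not change $e_d$. We make this restriction
and write $a\coloneqq\operatorname{rank}\rho_\hA$. Fix a purification of $\rho_{\hA\hB}$ with an
environment $E$ of dimension $\operatorname{rank}\rho_{\hA\hB}$, and let $\rho_{\hA E}$ be its
marginal. Define
\begin{equation}\label{eq:V}
V\coloneqq\max\Big\{\sum_xF(\rho_{\hA E},M_x\otimes\omega_x):\
M_x\ge0,\ \sum_xM_x=\pi_\hA,\ \omega_x\text{ states on }E\Big\},
\end{equation}
where the maximum is over finite families. It is attained, by compactness and Carath\'eodory's
theorem, and $0<V\le1$.

The following formula combines \cite{HHH99} with the operational meaning of the conditional
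min-entropy \cite{KRS09}.

\begin{proposition}\label{prop:formula}
For $d\ge a$ we have $e_d=1-\frac adV$. For $d<a$ we have $1-\frac adV\le e_d\le1-V$.

For $d\ge a$, a feasible family in \eqref{eq:V} with value $V'$ gives a protocol with error at
most $1-\frac adV'$. In this protocol Alice applies the Kraus operators $\sqrt{aM_x}$ and
announces $x$, Bob decodes, and the two run standard teleportation.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

\section{SDP upper and lower bounds on the error of approximate teleportation}\label{sec:sdp}

\subsection{A semi-definite tightening of one-way LOCC}

Let $\cS=(\omega_1,\ldots,\omega_m)$ be a list of states on $E$, and let $V(\cS)$ be the maximum
in \eqref{eq:V} with these states held fixed. By (F4) and the Cauchy--Schwarz inequality, it is
given by the SDP
\begin{equation}\label{eq:sdp}
\sqrt{V(\cS)}=\max_{q_x,M_x,X_x}\left\{\sum_{x=1}^m\operatorname{Re}\Tr X_x:\
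\begin{bmatrix}q_x\rho_{\hA E}&X_x\\X_x^\dag&M_x\otimes\omega_x\end{bmatrix}\ge0,\
\sum_xq_x=1,\ \sum_xM_x=\pi_\hA\right\}.
\end{equation}
The program has $m$ blocks, each of size at most $2a^2d_\hB$, and $d$ does not occur in it. For
$d\ge a$, put
\begin{equation}
e_d(\cS)\coloneqq1-\frac adV(\cS).
\end{equation}
By Proposition~\ref{prop:formula}, a solution of \eqref{eq:sdp} is a protocol with error at most
$e_d(\cS)$. Our main result is that a short list makes this protocol nearly optimal.

\begin{theorem}\label{thm:main}
Let $\rho_{\hA\hB}$ be a state, let $a=\operatorname{rank}\rho_\hA$, and let $0<\eps\le1$. Using
$2^{\poly(1/\eps)}$ matrix operations and one SDP with a single block of size at most
$2a^2d_\hB$, one can compute a list $\cS$ of $\poly(1/\eps)$ states such that
\begin{equation}\label{eq:main}
\frac{e_d(\cS)}{1+\eps}\le e_d\le e_d(\cS)\qquad\text{for every }d\ge a.
\end{equation}
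For $d<a$, the same list satisfies
\begin{equation}\label{eq:main-small-d}
e_a(\cS)-\eps-\frac{a-d}{d}\le e_d\le e_a(\cS).
\end{equation}
The two polynomials are universal: they do not depend on the state or on any dimension.
\end{theorem}

\subsection{Construction of the list}

The first ingredient approximates the product fidelity.

\begin{proposition}\label{prop:search}
Given a state $\theta_{\hA E}$ and $0<\eta\le1$, one can find states $\sigma,\omega$ with
$F(\theta,\sigma\otimes\omega)\ge h(\theta)-\eta$ using $\exp O(\eta^{-4}\log(2/\eta))$ matrix
operations.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:search}.
\end{proof}

Applying this search to a sequence of filtered versions of $\rho_{\hA E}$ gives a list with
small additive loss.

\begin{proposition}\label{prop:list}
Given $0<\eta\le1$, one can find a list $\cS$ of $O(\eta^{-5}\log(2/\eta))$ states with
$V(\cS)\ge V-\eta$ using $\exp O(\eta^{-8}\log(2/\eta))$ matrix operations.
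\end{proposition}

\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

The last ingredient says that when the error is small, Alice gains almost nothing by filtering.
Let
\begin{equation}\label{eq:e0}
e_0\coloneqq1-\max_\omega F(\rho_{\hA E},\pi_\hA\otimes\omega_E)
\end{equation}
be the error in dimension $a$ when only Bob processes the resource. By (F4), both $e_0$ and a
maximizer $\omega_0$ are obtained from an SDP with one block.

\begin{proposition}\label{prop:small}
For every state $\rho_{\hA\hB}$,
\begin{equation}
e_a\le e_0\le\min\left\{2e_a,\ e_a+31\,e_a^{11/10}\right\}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The factor two is an analogue of the Barnum--Knill bound for recovery maps \cite{BK02}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cS$ consist of $\omega_0$ and the list from Proposition~\ref{prop:list} with
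$\eta=\eps(\eps/31)^{10}$. If $e_a\le(\eps/31)^{10}$, then Proposition~\ref{prop:small} gives
$e_a(\cS)\le e_0\le(1+\eps)e_a$. Otherwise $e_a(\cS)\le e_a+\eta\le(1+\eps)e_a$. For $d\ge a$ we
have
\begin{equation}
e_d=\Big(1-\frac ad\Big)+\frac ad\,e_a,\qquad
e_d(\cS)=\Big(1-\frac ad\Big)+\frac ad\,e_a(\cS),
\end{equation}
and \eqref{eq:main} follows. For $d<a$, Proposition~\ref{prop:formula} gives
$e_a-(a-d)/d\le e_d\le e_a$. Together with $e_a\le e_a(\cS)\le e_a+\eps$, this proves
\eqref{eq:main-small-d}.
\end{proof}

\begin{remark}
For $d\ge a$, the protocol sends $2\log_2d+O(\log(2/\eps))$ classical bits. A number of extra
bits that is independent of all dimensions thus brings standard teleportation within a factor
$1+\eps$ of the best one-way protocol.
\end{remark}

\begin{remark}
The exponents of $1/\eps$ are large and we have not optimized them, so the search is not meant
as a practical routine. Proposition~\ref{prop:small} needs no search. The single SDP
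\eqref{eq:e0} determines $e_a$ within a factor two, and within a factor that tends to one as
$e_a\to0$, uniformly in the dimensions.
\end{remark}

\subsection{Limits of efficient bounds}

The next proposition explains the hypothesis $d\ge a$ and the super-polynomial dependence on
$1/\eps$. The input is $d$ together with a density matrix whose entries have rational real and
imaginary parts.

\begin{proposition}\label{prop:hard}
(i) There is a constant $c>0$ such that, for every fixed $\delta\in(0,1)$, it is NP-hard to
distinguish $e_d=0$ from $e_d\ge c\delta^2$ on instances with $d\ge(1-\delta)d_\hA$.

(ii) On instances with $d=d_\hA$, it is NP-hard to compute $e_d$ within additive error
$10^{-6}d^{-5}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}
Let $d\ge a$. Any lower bound on $e_d$, including the two-PPT-extendible bound of
\cite{HSW22} and all its higher levels, is at most $1+\eps$ times the lower bound in
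\eqref{eq:main}. Whenever such a bound is not exact, ours exceeds it for small enough $\eps$.
By part (ii), no bound computable in polynomial time is exact on all these instances unless
$\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Quantifying the performance of approximate quantum error correction}\label{sec:qec}

Now the resource is a channel $\mathcal N_{\hA\to\hB}$ with input dimension $a$. Alice encodes
with an instrument $\{\mathcal E^x\}_x$ and sends $x$ to Bob, who decodes with a channel
$\mathcal D^x$. The error is
\begin{equation}
e_d(\mathcal N)\coloneqq\inf\frac12\Big\|\operatorname{id}^d
-\sum_x\mathcal D^x\circ\mathcal N\circ\mathcal E^x\Big\|_\diamond .
\end{equation}
An SDP lower bound on it is given in \cite[Remark~12]{HSW22}. Let $\rho_{\hA\hB}$ be the
normalized Choi state of $\mathcal N$, and define $\rho_{\hA E}$ as before.

\begin{theorem}\label{thm:qec}
If $d\ge a$, then $e_d(\mathcal N)=1-\frac ad\,h(\rho_{\hA E})$. For $0<\eps\le1$, using
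$2^{\poly(1/\eps)}$ matrix operations and one SDP of size polynomial in $d_\hA d_\hB$, one can
compute states $\sigma,\omega$ such that
\begin{equation}
e_d(\mathcal N)\le1-\frac adF(\rho_{\hA E},\sigma\otimes\omega)\le(1+\eps)\,e_d(\mathcal N)
\qquad\text{for every }d\ge a.
\end{equation}
The states determine a protocol whose error is at most the middle quantity.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:qec}.
\end{proof}

\section{Example}\label{sec:example}

Take a Bell pair whose second qubit is erased with probability $p$, the erasure being flagged
to Bob, and let $d=2$. Consider an outcome with $M_x=p_x\sigma_x$, where $\sigma_x$ has
eigenvalues $(1\pm s)/2$. Without an erasure, Bob can reach overlap $p_x(1+\sqrt{1-s^2})/2$
with $\Phi_2$. After an erasure he prepares the best pure state and reaches $p_x(1+s)/4$. Two
outcomes with opposite Bloch vectors satisfy $\sum_xM_x=\pi$ for every $s$. Maximizing over $s$
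gives
\begin{equation}
e_2=\frac12+\frac p4-\sqrt{\frac{(1-p)^2}{4}+\frac{p^2}{16}}
=\frac{3p}{4}-\frac{p^2}{16}+O(p^3),\qquad e_0=\frac{3p}4 .
\end{equation}
Filtering helps for every $p>0$, and $e_0/e_2\to3/2$ as $p\to1$. So the program \eqref{eq:e0}
cannot replace \eqref{eq:sdp} in Theorem~\ref{thm:main}. The example also shows that the
exponent $11/10$ in Proposition~\ref{prop:small} cannot be raised above two.

\section{Conclusion}\label{sec:conclusion}

When the sender's share has rank at most $d$, the one-way teleportation error can be enclosed
between two SDP bounds whose ratio is at most $1+\eps$, at polynomial cost for every fixed
$\eps$. In this regime the result supplies the semi-definite tightening asked for in
\cite{HSW22}. Unless $\mathrm P=\mathrm{NP}$, it cannot be extended to tasks in which $d$ is a
fixed fraction smaller than the sender's dimension.

Several questions remain.
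\begin{enumerate}
\item What is the best dependence on $\eps$, and is $e_0-e_a=O(e_a^2)$?
\item Does a similar theorem hold when $d\ge d_\hB$ and Alice's share is arbitrary, or for
two-way LOCC?
\item Does Theorem~\ref{thm:qec} extend to error correction without forward communication?
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

First, $1-e_d$ is the largest overlap with $\Phi_d$ that one-way LOCC can produce from
$\rho_{\hA\hB}$. Indeed, if Alice feeds half of $\Phi_d$ into a protocol with error $e$, the
parties obtain overlap at least $1-e$. Conversely, standard teleportation over a state with
overlap $1-e$ is a mixture of unitary channels in which the identity has weight $1-e$. Its
error is therefore at most $e$.

We may assume that each outcome of Alice's instrument has a single Kraus operator
$K_x:\hA\to\mathbb C^d$, since Bob can ignore extra information. Extend Bob's channel to an
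isometry and apply Uhlmann's theorem. The largest contribution of outcome $x$ to the overlap is
then
\begin{equation}\label{eq:branch}
\max_\omega F(K_x\rho_{\hA E}K_x^\dag,\pi_d\otimes\omega)
=\frac1d\max_\omega F(\rho_{\hA E},K_x^\dag K_x\otimes\omega),
\end{equation}
where the equality follows from (F1). Put $M_x=K_x^\dag K_x/a$. We find that $1-e_d$ equals
$a/d$ times the maximum in \eqref{eq:V} under the additional constraints
$\operatorname{rank}M_x\le d$. These constraints are void for $d\ge a$, which proves the claims
for that case. For $d<a$, dropping them gives the lower bound.

Finally, $e_d\le e_a$ for $d<a$. Embed the input in $\mathbb C^a$, run a protocol for dimension
$a$, and apply a channel that inverts the embedding. This does not increase the diamond
distance.

\section{Proof of Proposition~\ref{prop:search}}\label{app:search}

\subsection{Optimal states are dominated by the marginals}

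Let $\theta_{\hA E}$ and $\omega_E$ be states. Call an operator $T$ on $\hA$ an
\emph{amplitude} for $(\theta,\omega)$ if
\begin{equation}
|\Tr[TK]|\le f(\theta,KK^\dag\otimes\omega)\qquad\text{for every operator $K$ on }\hA .
\end{equation}

\begin{lemma}\label{lem:dom}
(i) For every $K_0$ there is an amplitude $T$ with
$\Tr[TK_0]=f(\theta,K_0K_0^\dag\otimes\omega)$. It is found with $O(1)$ matrix operations.

(ii) Every amplitude satisfies $T^\dag T\le\theta_\hA$.

(iii) If the state $\sigma$ maximizes $F(\theta,\sigma\otimes\omega)$ for fixed $\omega$, with
value $v$, then $v\sigma\le\theta_\hA$. Likewise, if $\omega$ is a maximizer for fixed
$\sigma$, with value $v$, then $v\omega\le\theta_E$.
\end{lemma}

\begin{proof}
(i) By (F1), $f(\theta,KK^\dag\otimes\omega)=\|\sqrt\theta\,(K\otimes\sqrt\omega)\|_1$. Hence
$T=\Tr_E[U\sqrt\theta\,(I\otimes\sqrt\omega)]$ is an amplitude for every unitary $U$. Choose
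$U$ from the polar decomposition of $\sqrt\theta\,(K_0\otimes\sqrt\omega)$.

(ii) Let $u,w$ be unit vectors and take $K=|u\rangle\langle w|$. By (F2),
$|\langle w|T|u\rangle|^2\le F(\theta_\hA,|u\rangle\langle u|)=\langle u|\theta_\hA|u\rangle$.
Now maximize over $w$.

(iii) Take $T$ from (i) with $K_0=\sqrt\sigma$. Optimality of $\sigma$ gives
$|\Tr[TK]|\le\sqrt v$ whenever $\|K\|_2=1$. Thus $\|T\|_2\le\sqrt v=\Tr[T\sqrt\sigma]$. Equality
in the Cauchy--Schwarz inequality forces $T=\sqrt{v\sigma}$, and (ii) applies. The second claim
follows by exchanging the two systems.
\end{proof}

\subsection{Coordinates}

Write $\alpha=\theta_\hA$, $\beta=\theta_E$, $h=h(\theta)>0$, and $\delta=\eta/4$. Let
$(\sigma_*,\omega_*)$ be an optimal pair. By Lemma~\ref{lem:dom}, $h\sigma_*\le\alpha$ and
$h\omega_*\le\beta$. We may therefore restrict to the supports of $\alpha$ and $\beta$ and
assume that both are invertible. For Hermitian $x$ on $\hA$ and $y$ on $E$, put
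\begin{equation}
L(x,y)\coloneqq\alpha^{1/4}x\alpha^{1/4}\otimes\beta^{1/4}y\beta^{1/4}.
\end{equation}
Let $\mathcal K$ be the set of pairs with $x,y\ge0$ and $\|x\|_2,\|y\|_2\le1$. Define
\begin{equation}
x_*\coloneqq\sqrt h\,\alpha^{-1/4}\sigma_*\alpha^{-1/4},\qquad
y_*\coloneqq\sqrt h\,\beta^{-1/4}\omega_*\beta^{-1/4}.
\end{equation}
Then $\|x_*\|_2^2=\Tr[\sigma_*\alpha^{-1/2}(h\sigma_*)\alpha^{-1/2}]\le1$, and similarly for
$y_*$. So $(x_*,y_*)\in\mathcal K$.

For $\tau\ge0$, let $g(\tau)\coloneqq2f(\theta,\tau)-\Tr\tau$. Completing the square shows that
\begin{equation}\label{eq:g}
g(\tau)\le F(\theta,\tau/\Tr\tau)\qquad(\tau\ne0).
\end{equation}
The operator $\tau_*\coloneqq L(x_*,y_*)=h\,\sigma_*\otimes\omega_*$ has $g(\tau_*)=h$.

\subsection{A bilinear form of bounded norm at every point}

Fix $(x,y)\in\mathcal K$ and set
\begin{equation}
\tau\coloneqq L(x,y),\qquad\tau'\coloneqq L(x+\delta\sqrt\alpha,\ y+\delta\sqrt\beta).
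\end{equation}
We call the product state $\tau'/\Tr\tau'$ the \emph{candidate} at $(x,y)$. Since
$\Tr[\sqrt\alpha\,x]\le1$ and $\Tr[\sqrt\beta\,y]\le1$, we have
\begin{equation}\label{eq:reg}
\tau'\ge\tau,\qquad\tau'\ge\delta^2\alpha\otimes\beta,\qquad\Tr[\tau'-\tau]\le3\delta .
\end{equation}
Let $H\coloneqq\tau'^{-1/2}(\tau'^{1/2}\theta\tau'^{1/2})^{1/2}\tau'^{-1/2}\ge0$. Then
$H\tau'H=\theta$ and $\Tr[H\tau']=f(\theta,\tau')$. By (F1) and H\"older's inequality,
\begin{equation}
2f(\theta,\tau_*)=2\|\sqrt{\tau'}H\sqrt{\tau_*}\|_1
\le2\|\sqrt{\tau'}\sqrt H\|_2\|\sqrt H\sqrt{\tau_*}\|_2\le\Tr[H\tau']+\Tr[H\tau_*].
\end{equation}
Hence $h\le\Tr[H\tau']+\Tr[(H-I)\tau_*]$. On the other hand, \eqref{eq:reg} gives
$g(\tau')\ge\Tr[H\tau']+\Tr[(H-I)\tau]-3\delta$. Subtracting, we obtain
\begin{equation}\label{eq:gap}
h-g(\tau')\le B(x_*,y_*)-B(x,y)+3\delta,\qquad B(u,v)\coloneqq\Tr[(H-I)L(u,v)].
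\end{equation}

Here $B$ is a real bilinear form on pairs of Hermitian operators. Its Frobenius norm is
$\|\gamma^{1/4}(H-I)\gamma^{1/4}\|_2$, where $\gamma=\alpha\otimes\beta$. By the Cauchy--Schwarz
inequality and \eqref{eq:reg},
\begin{equation}
\|\gamma^{1/4}H\gamma^{1/4}\|_2^2=\Tr[\sqrt\gamma H\sqrt\gamma H]\le\Tr[H\gamma H]
\le\delta^{-2}\Tr[H\tau'H]=\delta^{-2}.
\end{equation}
Also $\|\sqrt\gamma\|_2=1$. The singular value decomposition of $B$ therefore reads
\begin{equation}\label{eq:svd}
B(u,v)=\sum_is_i\langle u_i,u\rangle\langle v_i,v\rangle,\qquad\sum_is_i^2\le4\delta^{-2},
\end{equation}
with Hilbert--Schmidt orthonormal families $\{u_i\}$ and $\{v_i\}$ of Hermitian operators. The
set $\mathcal I\coloneqq\{i:s_i>\delta/4\}$ has at most $64\delta^{-4}$ elements.

\subsection{The search}

Let $\mu\coloneqq\delta^2/8$. The \emph{children} of $(x,y)$ are obtained from the pairs
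\begin{equation}\label{eq:children}
(x\pm\mu u_i,\ y),\qquad(x,\ y\pm\mu v_i)\qquad(i\in\mathcal I)
\end{equation}
by taking the positive part of each component and rescaling it to norm one if its norm exceeds
one. These two steps are projections onto convex sets that contain $(x_*,y_*)$. They return the
pair to $\mathcal K$ and do not increase its distance from $(x_*,y_*)$. The algorithm builds the
tree with root $(0,0)$ and depth $\lceil2/\mu^2\rceil$, and outputs the candidate of largest
fidelity with $\theta$. The tree has $\exp O(\delta^{-4}\log(1/\delta))$ nodes, and each costs
$O(1)$ matrix operations.

Suppose that the candidate at $(x,y)$ has fidelity less than $h-4\delta$. By \eqref{eq:g} and
\eqref{eq:gap}, $B(x_*,y_*)-B(x,y)>\delta$. The indices outside $\mathcal I$ contribute at most
$\delta/4$ in absolute value to each of these two terms. Therefore
\begin{align}
\frac\delta2&<\sum_{i\in\mathcal I}s_i\big(\langle u_i,x_*-x\rangle\langle v_i,y_*\rangle
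+\langle u_i,x\rangle\langle v_i,y_*-y\rangle\big)\\
&\le\frac2\delta\Big(\max_{i\in\mathcal I}|\langle u_i,x_*-x\rangle|
+\max_{i\in\mathcal I}|\langle v_i,y_*-y\rangle|\Big).
\end{align}
The second line uses the Cauchy--Schwarz inequality, \eqref{eq:svd}, and
$\|x\|_2,\|y_*\|_2\le1$. One of the two maxima thus exceeds $\mu$. The corresponding move in
\eqref{eq:children}, with the appropriate sign, lowers $\|x-x_*\|_2^2+\|y-y_*\|_2^2$ by more
than $\mu^2$.

This squared distance is at most $2$ at the root. If every candidate had fidelity less than
$h-4\delta$, following such moves would make it negative. So the output has fidelity at least
$h-4\delta=h-\eta$.

\section{Proof of Proposition~\ref{prop:list}}\label{app:list}

Write $\rho=\rho_{\hA E}$ and $\alpha=\rho_\hA>0$, and let
$\phi(X)\coloneqq f(\pi,X)=\Tr\sqrt X/\sqrt a$. Amplitudes in this appendix refer to $\rho$.

\subsection{From amplitudes to measurements}

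Suppose that $\tau=\sum_xq_xT_x^\dag T_x$, where $q_x\ge0$, $\sum_xq_x\le1$, and $T_x$ is an
amplitude for $(\rho,\omega_x)$. We claim that the list $\cS=(\omega_x)_x$ satisfies
\begin{equation}\label{eq:amp}
\phi(\tau)^2\le V(\cS).
\end{equation}
Set $K_x=\sqrt{q_x/a}\;\tau^{-1/2}T_x^\dag$, with the inverse taken on the support. Then
$\sum_xK_xK_x^\dag\le\pi$ and $\sum_x\sqrt{q_x}\Tr[T_xK_x]=\phi(\tau)$. By the Cauchy--Schwarz
inequality,
\begin{equation}
\phi(\tau)^2\le\sum_x|\Tr[T_xK_x]|^2\le\sum_xF(\rho,K_xK_x^\dag\otimes\omega_x).
\end{equation}
Enlarging one of the operators $K_xK_x^\dag$ so that they sum to $\pi$ does not decrease the
right side. This proves \eqref{eq:amp}.

\subsection{One step of the iteration}

Put $\delta=\eta/6$ and $\lambda=\delta^5$, and start from $\tau_0=0$. Given $\tau_j$ of the
form above, we find an amplitude $T$ and set $\tau_{j+1}=(1-\lambda)\tau_j+\lambda T^\dag T$. By
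Lemma~\ref{lem:dom}(ii), every iterate satisfies $0\le\tau_j\le\alpha$. Define
\begin{equation}
X_j\coloneqq\tau_j+\delta^2\alpha,\quad\phi_j\coloneqq\phi(X_j),\quad Z\coloneqq(aX_j)^{-1/2},
\quad z\coloneqq\Tr[Z\alpha],\quad\theta\coloneqq\sqrt Z\rho\sqrt Z/z .
\end{equation}
Then $\theta$ is a state and $\Tr[ZX_j]=\Tr[\pi Z^{-1}]=\phi_j$. Since $X_j\ge\delta^2\alpha$ and
$t\mapsto t^{-1/2}$ is operator decreasing, $z\le\phi(\alpha)/\delta\le1/\delta$.

By (F1), for every $M\ge0$ and every state $\omega$,
\begin{equation}\label{eq:filter}
F(\rho,M\otimes\omega)=z\,F(\theta,Z^{-1/2}MZ^{-1/2}\otimes\omega)
\le z\,h(\theta)\Tr[MZ^{-1}].
\end{equation}
Summing over an optimal family in \eqref{eq:V} gives $V\le z\,h(\theta)\,\phi_j$. Hence
$z\,h(\theta)\ge V/\phi_j\ge2\sqrt V-\phi_j$.

Apply Proposition~\ref{prop:search} to $\theta$ with accuracy $\delta^2$. It returns states
$\sigma,\omega$, and we append $\omega$ to the list. Let $T$ be the amplitude for
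$(\rho,\omega)$ given by Lemma~\ref{lem:dom}(i) with $K_0=\sqrt Z\sqrt\sigma$. By the
Cauchy--Schwarz inequality and the equality in \eqref{eq:filter},
\begin{equation}\label{eq:oracle}
\Tr[ZT^\dag T]\ge(\Tr[TK_0])^2=z\,F(\theta,\sigma\otimes\omega)
\ge z\,h(\theta)-\delta\ge2\sqrt V-\phi_j-\delta .
\end{equation}

\subsection{Convergence}

Let $\Delta=T^\dag T-\tau_j$ and $\psi(s)=\phi(X_j+s\Delta)$ for $0\le s\le1$. From
\eqref{eq:oracle} and $\Tr[Z\tau_j]\le\phi_j$ we get
\begin{equation}
\psi'(0)=\tfrac12\Tr[Z\Delta]\ge\sqrt V-\phi_j-\delta/2 .
\end{equation}
To bound $\psi''(s)$, write $X=X_j+s\Delta$. We have $\delta^2\alpha\le X\le2\alpha$ and
$-\alpha\le\Delta\le\alpha$. So $D\coloneqq X^{-1/2}\Delta X^{-1/2}$ satisfies
$\|D\|_\infty\le\delta^{-2}$, and $\phi(X)\le\sqrt2$. In an eigenbasis of $X$, with eigenvalues
$\xi_k$, the divided-difference formula for the second derivative gives
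\begin{equation}
-\psi''(s)=\frac1{2\sqrt a}\sum_{k,l}|D_{kl}|^2
\frac{\sqrt{\xi_k\xi_l}}{\sqrt{\xi_k}+\sqrt{\xi_l}}
\le\frac1{8\sqrt a}\sum_{k,l}|D_{kl}|^2(\sqrt{\xi_k}+\sqrt{\xi_l})
=\frac{\Tr[D^2\sqrt X]}{4\sqrt a}\le\delta^{-4}.
\end{equation}
Since $\lambda\delta^{-4}=\delta$, Taylor's theorem yields
$\phi_{j+1}=\psi(\lambda)\ge\phi_j+\lambda(\sqrt V-\delta-\phi_j)$. After
$m=\lceil\delta^{-5}\ln(1/\delta)\rceil$ steps,
\begin{equation}
\sqrt V-\delta-\phi_m\le(1-\lambda)^m\le\delta .
\end{equation}
The function $X\mapsto\Tr\sqrt X$ is subadditive on positive semi-definite operators, so
$\phi(\tau_m)\ge\phi_m-\delta\ge\sqrt V-3\delta$. By \eqref{eq:amp},
$V(\cS)\ge V-6\delta=V-\eta$. The cost is that of $m$ calls to Proposition~\ref{prop:search}
with accuracy $\delta^2$.

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

Write $\rho=\rho_{\hA E}$ and $e=e_a=1-V<1$. Clearly $e\le e_0$. Take an optimal family in
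\eqref{eq:V}, with $M_x=p_x\sigma_x$ for states $\sigma_x$ and probabilities $p_x>0$. Put
\begin{equation}
F_x\coloneqq F(\rho,\sigma_x\otimes\omega_x),\qquad\ell_x\coloneqq1-F_x,
\end{equation}
so that $\sum_xp_x\ell_x=e$. Each $\omega_x$ is optimal for $\sigma_x$. By
Lemma~\ref{lem:dom}(iii),
\begin{equation}\label{eq:domx}
F_x\omega_x\le\rho_E,\qquad\text{and hence}\qquad\|\omega_x-\rho_E\|_1\le2\ell_x .
\end{equation}
It follows that $F_x=f(\rho,\sigma_x\otimes F_x\omega_x)\le f(\rho,\sigma_x\otimes\rho_E)$. By
concavity, $V\le f(\rho,\pi\otimes\rho_E)$, and so $e_0\le1-V^2\le2e$.

For the other bound we may assume that $e>0$. Let $\kappa=e^{2/5}$. Call $x$ \emph{good} if
$\ell_x\le\kappa$ and \emph{bad} otherwise. By Markov's inequality, the bad outcomes have total
probability $b\le e^{3/5}<1$. A bar denotes the average conditioned on $x$ being good. In
particular, $\bar\ell\le e$.

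We first merge the good outcomes. For good $x$, (F2) and (F3) give
$\|\sigma_x-\rho_\hA\|_1\le2\sqrt\kappa$, and so $\|\sigma_x-\bar\sigma\|_1\le4\sqrt\kappa$.
Together with \eqref{eq:domx}, this gives
\begin{equation}
\left\|\overline{\sigma\otimes\omega}-\bar\sigma\otimes\bar\omega\right\|_1
=\left\|\overline{(\sigma-\bar\sigma)\otimes(\omega-\rho_E)}\right\|_1
\le8\sqrt\kappa\,\bar\ell .
\end{equation}
By concavity of $F$, we have $P(\rho,\overline{\sigma\otimes\omega})^2\le\bar\ell$. Then (F3)
yields
\begin{equation}\label{eq:r}
r\coloneqq P(\rho,\bar\sigma\otimes\bar\omega)\le(1+3\kappa^{1/4})\sqrt{\bar\ell}\le4\sqrt e .
\end{equation}

Next we use $\bar\omega$ for the bad outcomes as well. By (F3), (F2), and (F3) again,
\begin{equation}\label{eq:bad}
F(\rho,\sigma_x\otimes\bar\omega)\ge F(\bar\sigma,\sigma_x)-2r
\ge F(\bar\sigma\otimes\bar\omega,\sigma_x\otimes\omega_x)-2r\ge F_x-4r .
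\end{equation}
Now $\pi=(1-b)\bar\sigma+\sum_{x\text{ bad}}p_x\sigma_x$. Concavity of $F$, with \eqref{eq:r}
and \eqref{eq:bad}, gives
\begin{equation}
e_0\le1-F(\rho,\pi\otimes\bar\omega)\le(1-b)r^2+\sum_{x\text{ bad}}p_x(\ell_x+4r)
\le(1+3e^{1/10})^2e+16e^{11/10}\le e+31e^{11/10}.
\end{equation}

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

In both constructions Bob holds a classical label, and he can choose his decoder separately for
each of its values. As in Appendix~\ref{app:formula}, we compute the best overlap with $\Phi_d$.

\subsection{The case $d\ge(1-\delta)d_\hA$}

We use the following consequence of the PCP theorem \cite{Pet94}; see also the bounded-degree
reduction in \cite{BOT02}. There are constants $D$ and $\gamma>0$ such that, for $n$-vertex
graphs of maximum degree at most $D$, it is NP-hard to distinguish 3-colorable graphs (yes
instances) from graphs in which every 3-coloring has at least $\gamma n$ monochromatic edges
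(no instances).

Given such a graph, form a graph $\mathcal G$ on the set $U$ of pairs $(v,k)$, where $v$ is a
vertex and $k\in\mathbb Z_3$. Join $(v,k)$ to $(v,k')$ for $k\ne k'$, and to $(w,k)$ when $w$ is
adjacent to $v$. Independent sets of $\mathcal G$ are proper partial colorings. In a no instance
they have size at most $n-\gamma n/D$, and consequently
\begin{equation}\label{eq:indep}
y\in[0,1]^U,\quad\sum_uy_u\ge n\qquad\Longrightarrow\qquad
\sum_{\{u,u'\}\text{ edge}}y_uy_{u'}\ge\frac{\gamma n}D .
\end{equation}
To see this, select each $u$ independently with probability $y_u$ and delete one endpoint of
every selected edge. What remains is independent.

\emph{The state.} Let $N=\lceil2/\delta\rceil n$, $d=n+N$, and
$\hA=\mathbb C^U\oplus\mathbb C^N$. Then $d_\hA=d+2n$, so $d\ge(1-\delta)d_\hA$. Split the edges
of $\mathcal G$ greedily into $J=2D+3$ matchings. Orient the edges, and give them distinct
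binary strings $w_{uu'}$ of a common length $O(\log n)$. A label $\ell=(j,s,t)$ consists of a
matching $j$, an element $s\in\mathbb Z_4$, and a binary string $t$ of that length, all
uniformly random. Define
\begin{equation}
H_\ell\coloneqq\sum_{(u,u')\in j}
\big(z_{uu'}|u\rangle\langle u'|+\bar z_{uu'}|u'\rangle\langle u|\big),\qquad
z_{uu'}\coloneqq i^s(-1)^{t\cdot w_{uu'}}.
\end{equation}
We have $\|H_\ell\|_\infty\le1$. The phases $z,z'$ of two edges satisfy $\Ex z=\Ex zz'=0$, and
$\Ex z\bar z'=0$ unless the edges coincide. Put
\begin{equation}
\alpha\coloneqq\frac1d\Big(\frac13I_U\oplus I_N\Big),\qquad
\rho_\ell\coloneqq\sqrt\alpha\,(I+H_\ell)\sqrt\alpha .
\end{equation}
In the resource state Alice holds $\rho_\ell$, while Bob holds $\ell$ and a purification of
$\rho_\ell$. The operator $3d\rho_\ell$ is a sum of at most $3d$ operators
$|\xi\rangle\langle\xi|$ in which $\xi$ has entries in $\{0,\pm1,\pm i\}$. So the resource state
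can be chosen with rational entries and written down in polynomial time. By Uhlmann's theorem,
Kraus operators $K_x:\hA\to\mathbb C^d$ achieve the overlap
\begin{equation}\label{eq:overlap}
\sum_x\Ex_\ell F(R_{x\ell},\pi_d),\qquad R_{x\ell}\coloneqq K_x\rho_\ell K_x^\dag .
\end{equation}

\emph{Yes instances.} Let $\chi$ be a proper coloring. For $k\in\mathbb Z_3$, let $\Pi_k$ project
onto the span of $\mathbb C^N$ and the vectors $|v,\chi(v)+k\rangle$. Then $\Pi_k$ has rank $d$,
$\Pi_kH_\ell\Pi_k=0$, and $\sum_k\Pi_k=3d\alpha$. Write $\Pi_k=W_k^\dag W_k$ with
$W_kW_k^\dag=I_d$. The operators $K_k=W_k(3d\alpha)^{-1/2}$ form an instrument with
$R_{k\ell}=\pi_d/3$. Thus $e_d=0$.

\emph{No instances.} Suppose that \eqref{eq:overlap} equals $1-e$ with $e\le1/2$. Let
$C_x=K_x\sqrt\alpha$, so that $\sum_x\|C_x\|_2^2=1$ and $\Ex_\ell R_{x\ell}=C_xC_x^\dag$. By
concavity of $F$, the numbers $p_x\coloneqq\|C_x\|_1^2/d$ satisfy $\sum_xp_x\ge1-e$. Choose
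$W_x$ with $W_xW_x^\dag=I_d$ and $\Tr[W_x^\dag C_x]=\|C_x\|_1$. Then
$C_x'\coloneqq\sqrt{p_x/d}\,W_x$ is the orthogonal projection of $C_x$ onto the line through
$W_x$. Hence $\|C'_x\|_2\le\|C_x\|_2$ and $\sum_x\|C_x-C_x'\|_2^2\le e$. For every $\ell$, this
implies
\begin{equation}\label{eq:flat}
\sum_x\|R_{x\ell}-C_x'(I+H_\ell)C_x'^\dag\|_1\le4\sum_x\|C_x-C_x'\|_2\|C_x\|_2\le4\sqrt e .
\end{equation}

For Hermitian $Y$ on $\mathbb C^d$, let $\nu(Y)\coloneqq\min_{\zeta\in\mathbb R}\|Y-\zeta I\|_1$.
By (F3), $\nu(R)^2\le4\Tr R\,(\Tr R-F(R,\pi_d))$ for $R\ge0$. The Cauchy--Schwarz inequality
then gives $\sum_x\Ex_\ell\,\nu(R_{x\ell})\le2\sqrt e$. Combining this with \eqref{eq:flat}, we
get
\begin{equation}
\sum_x\frac{p_x}d\,\Ex_\ell\,\nu(W_xH_\ell W_x^\dag)\le6\sqrt e .
\end{equation}
So some $W=W_x$ has $\Ex_\ell\,\nu(WH_\ell W^\dag)\le12d\sqrt e$. If $\|Y\|_\infty\le1$, the
minimum defining $\nu(Y)$ is attained with $|\zeta|\le1$, and therefore
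$\Tr Y^2-(\Tr Y)^2/d\le\|Y-\zeta I\|_2^2\le2\nu(Y)$. For the rank-$d$ projector $\Pi=W^\dag W$,
we conclude that
\begin{equation}
24d\sqrt e\ge\Ex_\ell\Tr[\Pi H_\ell\Pi H_\ell]-\frac1d\Ex_\ell(\Tr[\Pi H_\ell])^2
=\frac2J\sum_{\{u,u'\}\text{ edge}}\Big(\Pi_{uu}\Pi_{u'u'}-\frac{|\Pi_{uu'}|^2}d\Big)
\ge\frac{2\gamma n}{JD}-1 .
\end{equation}
The last step uses $\|\Pi\|_2^2=d$ and \eqref{eq:indep}, which applies because
$\sum_{u\in U}\Pi_{uu}\ge d-N=n$. We have $d\le4n/\delta$, and we may assume that
$n\ge JD/\gamma$. Thus $e\ge c\delta^2$ for a constant $c>0$ that depends only on $D$ and
$\gamma$.

\subsection{The case $d=d_\hA$}

Take a simple cubic graph with $d$ vertices, and let $b$ be the largest number of vertices in an
induced bipartite subgraph. Computing $b$ is NP-hard \cite{CNR89}. Indeed, maximum cut is
NP-hard on cubic graphs \cite{Yan78}, and $d-b$ is the least number of uncut edges. One can
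delete an endpoint of each uncut edge, and conversely one can reinsert the deleted vertices one
at a time at a cost of at most one uncut edge each.

For an edge $j$, let $\Pi_j$ project onto the span of its two endpoints in $\hA=\mathbb C^d$.
Put $p=1/(100d)$ and $q=p/(2d)$. With probability $1-p$, the parties share $\Phi_d$ and Bob
holds the label $0$. With probability $p$, Bob holds only a uniformly random edge $j$, and Alice
holds $\Pi_j/2$.

Let $N(Y)$ be the average over $j$ of half the difference between the two eigenvalues of the
block of a Hermitian $Y$ on the edge $j$. This is a seminorm, and $N(I)=0$. Consider an outcome
with $K_x^\dag K_x=dp_x\sigma_x$, where $\sigma_x$ is a state. Its best overlap is
$p_xF(\pi,\sigma_x)$ for the label $0$, and $p_x\lambda_{\max}(\Pi_j\sigma_x\Pi_j)/2$ for the
label $j$. Since $\Ex_j\Pi_j=2I/d$, we find that $1-e_d$ is the maximum of $\sum_xp_xG(\sigma_x)$
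subject to $\sum_xp_x\sigma_x=\pi$, where
\begin{equation}
G(\sigma)\coloneqq(1-p)F(\pi,\sigma)+q+qN(d\sigma).
\end{equation}

Let $N_*$ be the maximum of $N(\Delta)$ over Hermitian $\Delta$ with $\Tr\Delta=0$ and
$\Tr\Delta^2=d$. We claim that
\begin{equation}\label{eq:Nstar}
N_*^2=\frac19+\frac{8b}{9d}\le1 .
\end{equation}
Let $Q_j=|v_j\rangle\langle v_j|-\Pi_j/2$, with $v_j$ a unit vector in the range of $\Pi_j$.
Then $N(\Delta)=\max\Ex_j\Tr[\Delta Q_j]$, where the maximum is over the vectors $v_j$. There are
$3d/2$ edges, so $N_*^2=\frac4{9d}\max\|\sum_jQ_j\|_2^2$. Each $\|Q_j\|_2^2$ equals $1/2$. For
$j\ne k$, the inner product $\Tr[Q_jQ_k]$ involves only diagonal entries. The squared norm is
therefore affine in the diagonal of each $Q_j$, and it is maximized by basis vectors, that is,
by an orientation of the graph. For an orientation it equals
$\sum_u(\operatorname{indeg}u-3/2)^2$, which is $d/4$ plus twice the number of sources and
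sinks. Any two disjoint independent sets can be made sources and sinks, so this number has
maximum $b$. This proves \eqref{eq:Nstar}.

For an upper bound on $G$, write $\sqrt{d\sigma}=\sqrt{1-s^2}\,I+s\Delta$ with $0\le s\le1$ and
$\Delta$ normalized as above. Then $F(\pi,\sigma)=1-s^2$. Also
$N(\Delta^2)\le\frac12\Ex_j\Tr[\Pi_j\Delta^2]=1$, so $N(d\sigma)\le2sN_*+s^2$. Hence
\begin{equation}
G(\sigma)-(1-p+q)\le2qsN_*-(1-p-q)s^2\le\frac{q^2N_*^2}{1-p-q}\le(1+8p)q^2N_*^2 .
\end{equation}
For a lower bound, take an optimal $\Delta$, put $s=qN_*$, and use the two states
$\sigma_\pm=(I\pm2s\Delta)/d$ with equal probability. Here $\|2s\Delta\|_\infty\le p$. The
inequality $\sqrt{1+y}\ge1+y/2-y^2/8-|y|^3$, valid for $|y|\le1/2$, gives
$F(\pi,\sigma_\pm)\ge1-(1+8p)s^2$. Hence
\begin{equation}
G(\sigma_\pm)-(1-p+q)\ge2qsN_*-(1+8p)s^2=(1-8p)q^2N_*^2 .
\end{equation}
Thus $(p-q-e_d)/q^2$ differs from $N_*^2$ by at most $8p=0.08/d$. By \eqref{eq:Nstar},
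consecutive values of $b$ change $N_*^2$ by $8/(9d)$. So an estimate of $e_d$ within
$10^{-6}d^{-5}<q^2/(4d)$ determines $b$.

\section{Proof of Theorem~\ref{thm:qec}}\label{app:qec}

Write $\rho=\rho_{\hA E}$. Feed half of $\Phi_d$ into a protocol, and decompose the encoded
states into pure states. This shows that $1-e_d(\mathcal N)$ is at most the maximum of
\begin{equation}
\Tr[\Phi_d\,(\operatorname{id}\otimes\mathcal D\circ\mathcal N)(\varphi)]
\end{equation}
over pure states $\varphi$ on $\mathbb C^d\otimes\hA$ and decoders $\mathcal D$. The maximum is
attained by a protocol: Alice sends half of $\varphi$, Bob decodes, and they teleport over the
result. Every such $\varphi$ equals $(K\otimes I)\Phi_a(K\otimes I)^\dag$, where
$K:\mathbb C^a\to\mathbb C^d$ and $\sigma=K^\dag K/a$ is a state. For $d\ge a$, every state
$\sigma$ arises in this way. By \eqref{eq:branch}, the best decoder achieves
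$\frac ad\max_\omega F(\rho,\sigma\otimes\omega)$. This proves the formula for
$e_d(\mathcal N)$ and the claim about the protocol.

Let $e=1-h(\rho)$. As in the proof of Theorem~\ref{thm:main}, it suffices to find a product
state whose infidelity with $\rho$ is at most $(1+\eps)e$. We compute two product states and
keep the better one. The first comes from Proposition~\ref{prop:search} with
$\eta=\eps(\eps/27)^2$. It suffices when $e\ge(\eps/27)^2$.

For the second, let $(\sigma_*,\omega_*)$ be optimal. By Lemma~\ref{lem:dom}(iii),
$(1-e)\sigma_*\le\rho_\hA$ and $(1-e)\omega_*\le\rho_E$. So the computable number
$u\coloneqq1-F(\rho,\rho_\hA\otimes\rho_E)$ satisfies $e\le u\le1-(1-e)^3\le3e$. Moreover,
$\|\sigma_*-\rho_\hA\|_1\le2u$ and $\|\omega_*-\rho_E\|_1\le2u$. Maximize $f(\rho,\Theta)$ over
states $\Theta_{\hA E}$ subject to
\begin{gather}
\|\Theta_\hA-\rho_\hA\|_1\le2u,\qquad\|\Theta_E-\rho_E\|_1\le2u,\\
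\|\Theta-\Theta_\hA\otimes\rho_E-\rho_\hA\otimes\Theta_E+\rho_\hA\otimes\rho_E\|_1\le4u^2 .
\end{gather}
This is an SDP of polynomial size. The state $\sigma_*\otimes\omega_*$ is feasible, so an
optimal $\Theta$ has $P(\rho,\Theta)\le\sqrt e$. The operator in the last constraint differs
from $\Theta-\Theta_\hA\otimes\Theta_E$ by $(\Theta_\hA-\rho_\hA)\otimes(\Theta_E-\rho_E)$.
Hence $\|\Theta-\Theta_\hA\otimes\Theta_E\|_1\le8u^2\le72e^2$, and (F3) gives
\begin{equation}
1-F(\rho,\Theta_\hA\otimes\Theta_E)\le(\sqrt e+9e)^2=e\,(1+9\sqrt e)^2 .
\end{equation}
When $e\le(\eps/27)^2$, this is at most $(1+\eps/3)^2e\le(1+\eps)e$.

\end{document}
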